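\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand\eg{\varepsilon}
\newcommand\fg{\varphi}
\newcommand\ka{\kappa}
\newcommand\la{\lambda}
\newcommand\vr{\varrho}
\newcommand\tr{\operatorname{tr}}
\newcommand\ave{\operatorname{ave}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}

\title{How many principal components can the two sample test for functional time series use?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The usual pivotal test for the equality of the means of two functional time series uses $p$ estimated eigenfunctions of the long--run covariance operator and a $\chi^2(p)$ critical value. We obtain a second order expansion of its statistic for dependent, non--Gaussian curves, uniformly in $p$. With sample size $N$ and a bandwidth $h$ such as the customary $N^{1/3}$, the test is valid for $p=o((N/h)^{2/3})$, well past the range in which single eigenfunctions can be estimated. At this order the statistic acquires a drift. If the eigenvalues decay like $j^{-a}$, the drift is proportional to $(\pi/a)\cot(\pi/a)$. Beyond the threshold the size therefore tends to one if $a>2$, and to zero if $a<2$. The drift vanishes exactly at $a=2$, the exponent of the Brownian errors commonly used in simulation studies.
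\end{abstract}

\section{Introduction}\label{s:I}

Inference for the mean of a functional time series is usually carried out on a few estimated principal components. The two sample test of Horv\'ath, Kokoszka and Reeder (2013) is a prototype. It projects the difference of the sample means on the $p$ leading eigenfunctions of a kernel estimator of the long--run covariance operator, standardizes by the estimated eigenvalues, and refers the sum of squares to the $\chi^2(p)$ law. Its theory keeps $p$ fixed. A fixed $p$ leaves the test blind to some alternatives, so one would like to let $p$ grow. In the data examples of that paper, however, the P--values changed erratically with $p$, and the authors cautioned against large values. We ask how large $p$ may be, and what happens when it is too large.

The contribution has two parts. First, we expand the statistic to second order. For the bandwidth $h=N^{1/3}$ the expansion holds for all $p$ almost up to the effective sample size $N/h$, and it shows that the test is valid for $p=o((N/h)^{2/3})$. Second, we find the limiting size at and beyond this threshold. Two effects compete there. Inverting an estimated $p\times p$ matrix inflates the statistic. Selecting the directions with the largest estimated variances deflates it. The first effect prevails for curves smoother than Brownian motion, the second for rougher curves, and they cancel at Brownian smoothness.

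The closest earlier work is that of Fremdt, Horv\'ath, Kokoszka and Steinebach (2014), who let $p\to\infty$ in the two sample test for independent curves. For eigenvalues $j^{-2}$ their conditions require $p=o(N^{1/22})$. Xu, Wood and Yang (2025) also study a test with a growing number of scores, and Kirch, Rano\v{s}ov\'a and Wendler (2026) avoid the choice of $p$ in change point problems by a ridge--type weighting. Precise expansions of single eigenvalues and eigenfunctions are given by Jirak (2016), who includes long--run covariance operators, and by Jirak and Wahl (2023). Such expansions need the $p$th eigenvalue to stay separated from its neighbors. Under polynomial decay this confines $p$ to the square root of the effective sample size.

Several multivariate results are also related. Pan and Zhou (2011) treat Hotelling's statistic in growing dimension, where no directions are selected. For independent Gaussian vectors, L\"auter and Glimm (2005) showed that Hotelling's critical value is conservative after projection on estimated principal components; see also Kropf et al.\ (2009). The bias of sample eigenvalues goes back to Lawley (1956), and the form of our drift can be guessed by summing fixed--dimensional expansions of that kind. Ledoit and P\'ech\'e (2011) compare sample eigenvalues with the true variances along sample eigenvectors when the dimension is proportional to the sample size. Our proof uses the resolvent method of random matrix theory, in particular the idea of an isotropic law, for which see Knowles and Yin (2017). The results just quoted concern independent observations and do not cover kernel estimators, so we prove the estimates we need.

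The dependence condition is defined in Section~\ref{ss:dep}. Section~\ref{s:ex} states the expansion, and Section~\ref{s:te} derives its consequences for testing. The proofs are in Sections~\ref{s:p-ex} and~\ref{s:p-te}.

\subsection{Approximability of the projections}\label{ss:dep}

Let $\eg_i=f(\delta_i,\delta_{i-1},\ldots)$ be centered, square integrable random elements of $L^2=L^2([0,1])$, with iid innovations $\delta_i$. Let $\eg_{0,m}$ be obtained from $\eg_0$ by replacing $\delta_{-m},\delta_{-m-1},\ldots$ with independent copies. In particular, $\eg_{0,0}$ is an independent copy of $\eg_0$. Suppose that the long--run covariance operator $C=\sum_{r\in\mathbb Z}E[\eg_0\otimes\eg_r]$ exists and has finite trace. We assume that for each $q\ge2$ there is a constant $L_q$ such that
\begin{equation}\label{e:dep}
\left(E|\ip{\eg_0-\eg_{0,m}}{v}|^q\right)^{1/q}\le L_q\,e^{-m/L_q}\ip{Cv}{v}^{1/2},\qquad v\in L^2,\ m\ge0 .
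\end{equation}
This is a version of the approximability of H\"ormann and Kokoszka (2010) in which every projection is measured on its own scale, as it is in the test statistic.

Condition \eqref{e:dep} holds for iid Gaussian curves. It holds for linear processes $\eg_i=C^{1/2}\sum_{k\ge0}\Psi_k\delta_{i-k}$ if $\|\Psi_k\|$ decays geometrically, $\sum_k\Psi_k$ is the identity, and $\delta_i$ is a white noise with iid standardized coordinates having all moments. It also holds if the standardized scores are independent nonlinear time series which satisfy the scalar version of \eqref{e:dep} with common constants. We assume neither linearity nor independence of the scores.

\section{A second order expansion of the projection statistic}\label{s:ex}

We observe
\[
X_i=\mu+\eg_i,\quad 1\le i\le N,\qquad X_j^*=\mu^*+\eg_j^*,\quad 1\le j\le M .
\]
The two error sequences are independent and satisfy \eqref{e:dep}, with long--run covariance operators $C$ and $C^*$. Put $N_1=N$, $N_2=M$, $\theta=N/(N+M)$, and
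\[
D_1=(1-\theta)C,\qquad D_2=\theta C^*,\qquad D=D_1+D_2 .
\]
The operator $D$ is estimated by $\hat D=\hat D_1+\hat D_2$, where
\[
\hat D_1=\frac{1-\theta}{N}\sum_{i,j=1}^NK\Big(\frac{i-j}{h_1}\Big)(X_i-\bar X_N)\otimes(X_j-\bar X_N),
\]
and $\hat D_2$ is computed from the second sample with the factor $\theta/M$ and bandwidth $h_2$. We write $h=h_1$ and assume, for some constant $L\ge1$, that
\begin{equation}\label{e:bal}
1/L\le M/N\le L,\qquad 1/L\le h_2/h\le L .
\end{equation}
The kernel satisfies, for a finite signed measure $\varpi$ on $(0,L]$,
\begin{equation}\label{e:ker}
K(0)=1,\qquad K(x)=\int(\tau-|x|)_+\,\varpi(d\tau).
\end{equation}
This includes the Bartlett and Parzen kernels, and the flat top kernel $(1.1-|x|)_+-(0.1-|x|)_+$ used by Horv\'ath et al.\ (2013). The estimator need not be nonnegative definite.

Let $\la_1>\la_2>\cdots>0$ be the nonzero eigenvalues of $D$, with orthonormal eigenfunctions $\fg_j$. We impose spacing and decay conditions of a kind standard in functional data analysis, cf.\ Hall and Horowitz (2007):
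\begin{equation}\label{e:spec}
\la_j-\la_{j+1}\ge\frac{\la_j}{Lj},\qquad \sum_{i\ge j}\la_i\le Lj\la_j,\qquad j\ge1 .
\end{equation}
They hold for $\la_j=j^{-a}$, $a>1$, and for geometrically decaying eigenvalues.

Let $\hat\la_1\ge\hat\la_2\ge\cdots$ be the largest eigenvalues of $\hat D$, with orthonormal eigenfunctions $\hat\fg_j$. Set
\[
Z=\Big(\frac{NM}{N+M}\Big)^{1/2}(\bar X_N-\bar X_M^*),\qquad
U_p=\sum_{j=1}^p\frac{\ip{Z}{\hat\fg_j}^2}{\hat\la_j},\qquad
U_p^0=\sum_{j=1}^p\frac{\ip{Z}{\fg_j}^2}{\la_j}.
\]
Thus $U_p$ is the statistic $U^{(2)}_{N,M}$ of Horv\'ath et al.\ (2013), and $U_p^0$ is the statistic one would use if $D$ were known. With
\[
\ka=\frac hN,\qquad \ka_s=\frac{h_s}{N_s}\int K^2(x)\,dx,\qquad w_{s,j}=\frac{\ip{D_s\fg_j}{\fg_j}}{\la_j},
\]
define the drift
\begin{equation}\label{e:beta}
\beta_p=\sum_{s=1}^2\ka_s\bigg\{\Big(\sum_{i\le p}w_{s,i}\Big)^2-2\sum_{i\le p<j}w_{s,i}w_{s,j}\frac{\la_j}{\la_i-\la_j}\bigg\}.
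\end{equation}
To include local alternatives, put
\[
\Delta=EZ,\qquad \bar\la_p=(\la_p+\la_{p+1})/2,\qquad \Lambda_p=\ip{\Delta}{|D-\bar\la_p|^{-1}\Delta}.
\]
Under $H_0:\mu=\mu^*$ we have $\Lambda_p=0$. Finally, fix an arbitrarily small $\vartheta\in(0,1)$ and let
\[
\bar p=N^{-\vartheta}\min(N/h,\,h^2).
\]

\begin{Theorem}\label{t:main}
Suppose \eqref{e:dep} and \eqref{e:bal}--\eqref{e:spec} hold. There is $\gamma_0>0$, depending only on $\vartheta$, such that the following holds with probability $1-O(N^{-A})$ for every $A>0$. Simultaneously for all $1\le p\le\bar p$ with $\Lambda_p\le p$, we have $\hat\la_p>0$ and
\begin{equation}\label{e:main}
|U_p-U_p^0-\beta_p|\le N^{-\gamma_0}\left(p^{1/2}+\ka p^2+\Lambda_p\right).
\end{equation}
\end{Theorem}

Under $H_0$, the fluctuations of $U_p^0$ are of order $p^{1/2}$, and each of the two terms in $\beta_p$ is at most of order $\ka p^2$. The error in \eqref{e:main} is smaller than the sum of these orders by a power of $N$. The leading term has the expected distribution throughout the range.

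\begin{Theorem}\label{t:clt}
Under $H_0$ and the assumptions of Theorem~\ref{t:main},
\[
\max_{1\le p\le\bar p}\ \sup_x\left|P(U_p^0\le x)-P(\chi^2(p)\le x)\right|\to0 .
\]
\end{Theorem}

Both theorems are proven in Section~\ref{s:p-ex}. We first apply them to the testing problem.

\section{Testing with many principal components}\label{s:te}

In this section the assumptions of Theorem~\ref{t:main} are in force, and $1\le p=p(N)\le\bar p$. Let $\chi^2_{p,\alpha}$ and $z_\alpha$ be the upper $\alpha$--quantiles of $\chi^2(p)$ and of the standard normal distribution function $\Phi$.

\begin{Theorem}\label{t:valid}
{\rm(a)} If $H_0$ holds and $p=o((N/h)^{2/3})$, then $P(U_p>\chi^2_{p,\alpha})\to\alpha$.

{\rm(b)} If $H_0$ holds, then for every sequence $p\le\bar p$ and every $c>1$,
\[
\limsup_{N\to\infty}P\left(U_p>\chi^2_{p,\alpha}+c\max(\ka_1,\ka_2)\,p^2\right)\le\alpha .
\]

{\rm(c)} If $p\to\infty$ and $\ka p^2+\Lambda_p=O(p^{1/2})$, then
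\[
(2p)^{-1/2}\Big(U_p-p-\beta_p-\sum_{j\le p}\ip{\Delta}{\fg_j}^2/\la_j\Big)\stackrel{d}{\to}N(0,1).
\]
\end{Theorem}

Below the threshold, the test thus has the same limiting size as the test which knows $D$, and the same limiting power against the alternatives in (c). Part (b) gives a critical value which is safe above the threshold and involves no unknown quantity.

To see what happens without this correction, suppose that $C=C^*$. Then $w_{1,j}=1-\theta$ and $w_{2,j}=\theta$, so that
\begin{equation}\label{e:beta2}
\beta_p=\frac1\nu\Big(p^2-2\sum_{i\le p<j}\frac{\la_j}{\la_i-\la_j}\Big),\qquad \frac1\nu=(1-\theta)^2\ka_1+\theta^2\ka_2 .
\end{equation}
Here $\nu$, which is of order $N/h$, is the equivalent number of degrees of freedom of $\hat D$. If $\la_j$ is regularly varying with index $-a$, $a>1$, put
\[
c(a)=\frac\pi a\cot\frac\pi a .
\]
If $\sup_j\la_{j+1}/\la_j<1$, put $a=\infty$ and $c(\infty)=1$.

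\begin{Theorem}\label{t:cot}
Suppose $H_0$ holds, $C=C^*$, the eigenvalues decay with an exponent $a\in(1,\infty]$ as above, and $p\to\infty$.

{\rm(a)} If $p^{3/2}/\nu\to\tau\in[0,\infty)$, then
\[
P(U_p>\chi^2_{p,\alpha})\to1-\Phi\big(z_\alpha-\tau c(a)/\sqrt2\,\big).
\]

{\rm(b)} If $p^{3/2}/\nu\to\infty$, then $\nu(U_p-p)/p^2\stackrel{P}{\to}c(a)$. Consequently
\[
P(U_p>\chi^2_{p,\alpha})\to\begin{cases}1,&a>2,\\0,&1<a<2.\end{cases}
\]

{\rm(c)} If $C$ is the covariance operator of the Brownian bridge or of Brownian motion, then $P(U_p>\chi^2_{p,\alpha})\to\alpha$ in the larger range $p^{3/2}\le\nu N^{\gamma_0/2}$.
\end{Theorem}

\subsection{Conclusions}

For $h=N^{1/3}$ the results cover all $p\le N^{2/3-\vartheta}$, and the threshold is $N^{4/9}$. More generally, the threshold lies inside the range of Theorem~\ref{t:main} for $h=N^b$, $1/4<b<1$, if $\vartheta$ is small. It is not remote from practice. For $N=M=100$, $h=N^{1/3}$ and the flat top kernel, $\nu\approx50$ and $\nu^{2/3}\approx14$.

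Theorem~\ref{t:cot} also bears on the design of simulation studies. The errors in Horv\'ath et al.\ (2013) are built from Brownian bridges, and those in Fremdt et al.\ (2014) are Brownian motions. The Brownian exponent is the only one at which the leading distortion disappears. Insensitivity to $p$ observed with such errors should not be extrapolated to smoother curves.

Our assumptions are stronger than those needed for fixed $p$, and we have not tried to minimize the number of moments. The exact range of validity for Brownian errors remains open.

\section{Proofs of the results of Section \ref{s:ex}}\label{s:p-ex}

We approximate $U_p$ by an average of resolvents of $\hat D$ over a circle which separates the first $p$ eigenvalues from the rest. The perturbation series for the resolvent is available at relative distances larger than about $\ka p$ from the spectrum. This is not enough, because a window of that width contains about $\ka p^2$ eigenvalues, which is the order of $\beta_p$. Proposition~\ref{p:res} therefore describes the resolvent somewhat below that distance.

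\subsection{Notation and preliminary estimates}

We write $\lesssim$ for an inequality up to a constant. Adapting the stochastic domination of Erd\H{o}s, Knowles and Yau (2013), we write $Y\prec b$ if
\[
(E|Y|^q)^{1/q}\le N^{o(1)}b\quad\text{for every }q,
\]
uniformly in $p$ and the other deterministic parameters. This relation is preserved by sums, products, expectations, and maxima of polynomially many terms. An event is \emph{overwhelming} if its complement has probability $O(N^{-A})$ for all $A$. If $Y\prec b$, then $\{|Y|\le N^cb\}$ is overwhelming for every $c>0$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The inner product is extended \emph{bilinearly} to complex functions.

By a union bound it suffices to prove \eqref{e:main} for one $p$. We rescale the data so that $\bar\la_p=1$. The first condition in \eqref{e:spec} gives $\la_j/\la_i\le(i/j)^{1/L}$ for $i<j$, and hence
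\begin{equation}\label{e:gap}
\frac{\la_i-\la_j}{\la_i}\ge\frac{j-i}{Lj}.
\end{equation}
We have $\la_i-1\ge(\la_i-\la_{p+1})/2$ for $i\le p$, and $1-\la_j\ge(\la_p-\la_j)/2$ for $j>p$. Using the second condition in \eqref{e:spec} for the terms with $j>2p$, we get
\begin{equation}\label{e:rank}
\sum_j\frac{\la_j}{|\la_j-1|}\lesssim p\log(2p).
\end{equation}

Let $\gamma$ be a sufficiently small absolute multiple of $\vartheta$, and set
\[
\sigma=\ka p+N^{-2\gamma}p^{-1/2},\quad y_1=N^\gamma\sigma,\quad y_0=N^{-4\gamma}\sigma,\quad \Theta=y_1/y_0,\quad \omega=N^{-\vartheta/4}.
\]
Note that $y_1\le2N^{-\gamma}$. We write $Y\preceq b$, or $Y=O_*(b)$, if $Y\prec N^{k\gamma}b$ for an absolute constant $k$.

Call $z=re^{\mathrm iy}$, $|y|\le\pi$, \emph{admissible} if $|r-1|\le y_1$ and $|\operatorname{Im}z|\ge y_0$. For such a $z$ put $\bar y=\max(|y|,y_1)$, $\vr=\pi/\bar y\ge1$, and
\[
R=(|D-1|+\bar y)^{-1/2},\quad \Sigma_s=RD_sR,\quad \Sigma=RDR,\quad J=R(D-z)R,\quad T=J^{-1}.
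\]
Then $\|\Sigma\|\lesssim\vr$, and $\tr\Sigma\prec p$ by \eqref{e:rank}. Two error sizes will recur:
\[
t=(\ka\vr p)^{1/2},\qquad \zeta=(\vr p)^{1/2}+ph^{-1/2}.
\]
Since $p\le\bar p$, we have $\ka p\le\omega^4$ and $\max(\ka^{1/2},1/h)\le\omega^2p^{-1/2}\preceq\omega^2\sigma$. It follows that
\begin{gather}
t^2\le\vr\sigma\lesssim N^{-\gamma},\qquad \ka p\le t\le\omega^2\vr,\label{e:s0}\\
\zeta t+\ka p^2t+\vr p/h\preceq\omega\vr\sigma p,\label{e:s1}\\
\ka p\zeta+\ka^2p^3+\ka^{1/2}p+p/h+t^2\preceq\omega\sigma p.\label{e:s2}
\end{gather}
To check the terms involving $\zeta$, use $\zeta t=\ka^{1/2}\vr p+p(\vr\ka p/h)^{1/2}$ and $\ka p\zeta=\ka^{1/2}pt+\ka p^2h^{-1/2}$.

\begin{Lemma}\label{l:det}
If $z$ is admissible and $V$ is self--adjoint with $\|V\|\le1/10$, then $\|(J+V)^{-1}\|\lesssim\Theta$. If $z=e^{\pm\mathrm i\bar y}$, then $\|(J+V)^{-1}\|\le10$.
\end{Lemma}

\begin{proof}
For $\la\ge0$ we have $|\la-e^{\mathrm i\bar y}|\ge\max(|\la-1|,\bar y/\pi)$. So $\|T\|\le5$ in the second case, and the Neumann series applies.

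In general, choose $z'=e^{\pm\mathrm i\bar y}$ with $|z-z'|\le2y_1$, and let $Q'$ be the inverse at $z'$. Put $G=(D+R^{-1}VR^{-1}-z)^{-1}$, so that $\|G\|\le1/y_0$. Two applications of the resolvent identity give
\[
(J+V)^{-1}=Q'+(z-z')Q'R^2Q'+(z-z')^2Q'RGRQ'.
\]
The claim follows from $\|R\|^2\le1/y_1$.
\end{proof}

Fix an admissible $z$. Let $m=\lceil\log^2N\rceil$, and replace $\eg_i$ by $E(\eg_i\mid\delta_i,\ldots,\delta_{i-m+1})$, and likewise in the second sample. By \eqref{e:dep} and the Jensen and Minkowski inequalities, this changes $RZ$ in norm, and $R\hat D_sR$ in trace norm, by $O_\prec(N^{-A})$ for every $A$. The same is true of the long--run covariances conjugated by $R$. In view of Lemma~\ref{l:det}, such changes affect none of the resolvent estimates, and we ignore them. From now on $a_i$ denotes
\[
\big((1-\theta)/N\big)^{1/2}R\eg_i\ \text{ in the first sample},\qquad -(\theta/M)^{1/2}R\eg_i^*\ \text{ in the second}.
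\]
For an interval $I$ of indices within one sample, put $u_I=\sum_{i\in I}a_i$. Let $\xi_s$ be the sum over all of sample $s$, and $\xi=\xi_1+\xi_2$. Then $RZ=\xi+R\Delta$, and $\|R\Delta\|^2\le\Lambda_p\le p$.

In sample $s$, let $\Pi$ be the signed measure on the intervals $I=[x,x+\tau h_s]\cap\{1,\ldots,N_s\}$ induced by $h_s^{-1}dx\,\varpi(d\tau)$. By \eqref{e:ker},
\[
\Pi\{I:i,j\in I\}=K_{ij}:=K((i-j)/h_s).
\]
Therefore $\sum_{i,j}K_{ij}\,a_i\otimes a_j=\int u_I\otimes u_I\,\Pi(dI)$, and
\begin{align}
N_s^{-2}\int|I|^2\,\Pi(dI)&=N_s^{-2}\sum_{i,j}K_{ij}=:k_s=O(\ka),\label{e:k1}\\
N_s^{-2}\iint|I\cap I'|^2\,\Pi(dI)\Pi(dI')&=N_s^{-2}\sum_{i,j}K_{ij}^2=\ka_s\big(1+O(\ka+1/h)\big).\label{e:k2}
\end{align}

Divide the time axis of sample $s$ into blocks $((b-1)\ell,b\ell]$ of length $\ell=\lceil Lh_s\rceil+m$. Let $I_b$ be the set of observed indices in block $b$, and assign an interval to $b$ if its starting point $x$ lies in that block. Define
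\[
x_b=u_{I_b},\qquad S_b=\int_{I\text{ assigned to }b}u_I\otimes u_I\,\Pi(dI),\qquad V_b=S_b-ES_b .
\]
There are $O(1/\ka)$ relevant blocks, each carrying total variation $O(1)$ of $\Pi$. We list the blocks of both samples in one sequence, with a few empty blocks between the samples. The pairs $(x_b,V_b)$ form a 1--dependent sequence. Let $V^{(s)}$ be the sum of the $V_b$ over sample $s$, and $V=V^{(1)}+V^{(2)}$. An interval is \emph{short} if its length is at most $10\ell$.

\begin{Lemma}\label{l:basic}
Let $v$, $Y$ and the weights $c_i$ be deterministic, with $\|Y\|\le1$.

{\rm(i)} With $\bar c=(\sum c_i^2/N)^{1/2}$, we have $\ip{\sum c_ia_i}{v}\prec\bar c\,\vr^{1/2}\|v\|$ and $\|\sum c_ia_i\|\prec\bar c\,p^{1/2}$.

{\rm(ii)} For short intervals $I,I'$ in sample $s$,
\[
\ip{u_I}{Yu_{I'}}=\frac{|I\cap I'|}{N_s}\tr(\Sigma_sY)+O_\prec(\ka\zeta).
\]
Moreover, $\ip{\xi_s}{Y\xi}=\tr(\Sigma_sY)+O_\prec((\vr p)^{1/2})$.

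{\rm(iii)} $\|V_b\|_1\prec\ka p$, $\|ES_b\|\prec\ka\vr$, and $\|\sum_{b\in\mathcal A}V_b\|\prec t$ for each deterministic set $\mathcal A$ of blocks.

{\rm(iv)} $R(\hat D_s-D_s)R=V^{(s)}+B_s$, where
\[
\|B_s+k_s\,\xi_s\otimes\xi_s\|\prec\vr/h+\ka^{3/2}p,\qquad \|B_s\|_1\prec p/h+\ka p .
\]
\end{Lemma}

\begin{proof}
(i) By \eqref{e:dep} with $m=0$, $\ip{a_i}{v}\prec N^{-1/2}\|\Sigma^{1/2}v\|$. Splitting the sum into $m$ sums of independent terms gives $\ip{\sum c_ia_i}{v}\prec\bar c\|\Sigma^{1/2}v\|$. The second bound follows by summing squares over an orthonormal basis.

(ii) Let $I,I'$ have length at most $n$. The covariance operator of any pair $a_i,a_j$ has trace norm $\prec p/N$, and it vanishes if $|i-j|\ge m$. Each smaller lag occurs $|I\cap I'|+O(m)$ times. So the expectation has the stated value, up to $O_\prec(p/N)$.

The centered terms $\ip{a_i}{Ya_j}$ with $|i-j|<m$ form an $O(m)$--dependent sum, which is $\prec n^{1/2}p/N$. For $j$ in a fixed residue class modulo $m$, the terms $\ip{\sum_{i\in I,\,i\le j-m}a_i}{Ya_j}$ are martingale differences. By (i), each is $\prec(n\vr p)^{1/2}/N$, so Burkholder's inequality bounds their sum by $n(\vr p)^{1/2}/N$. The terms with $j\le i-m$ are treated in the same way. Now take $n=10\ell$ and $n=N_s$. The term involving two different samples is bounded by (i).

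(iii) The first two bounds follow from (i). For the third, fix $\tau$, the position of $x$ within its block, and the parity of $b$. The corresponding interval sums $u_1,\ldots,u_n$ are independent. Let $e$ be the $L^q$ norm of $\|\sum_k(u_k\otimes u_k-E[u_k\otimes u_k])\|$. For independent random signs $\epsilon_k$, the inequality of Rudelson (1999), applied in the span of the $u_k$, states that
\[
\Big(E_\epsilon\Big\|\sum_k\epsilon_ku_k\otimes u_k\Big\|^q\Big)^{1/q}\lesssim(q+\log n)^{1/2}\max_k\|u_k\|\,\Big\|\sum_ku_k\otimes u_k\Big\|^{1/2}.
\]
By (i), $\max_k\|u_k\|^2\prec\ka p$ and $\|\sum_kE[u_k\otimes u_k]\|\prec\vr$. Symmetrization and H\"older's inequality give $e\prec(\ka p)^{1/2}(e+\vr)^{1/2}$, whence $e\prec t+\ka p\le2t$. Integrate over the fixed parameters.

(iv) Let $\xi_s'=N_s^{-1}\sum_{i,j}K_{ij}a_i$. Then
\[
R\hat D_sR=\sum_{i,j}K_{ij}a_i\otimes a_j-\xi_s'\otimes\xi_s-\xi_s\otimes\xi_s'+k_s\xi_s\otimes\xi_s .
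\]
Since $K$ is Lipschitz and only lags below $m$ contribute, the mean of the first term differs from $\Sigma_s$ by $O_\prec(\vr/h)$ in operator norm and by $O_\prec(p/h)$ in trace norm. The weights in $\xi_s'-k_s\xi_s$ are $O(\ka)$ for the $O(h)$ indices near the ends of the sample, and $O(\ka^2)$ for the others. Thus $\|\xi_s'-k_s\xi_s\|\prec\ka^{3/2}p^{1/2}$ by (i).
\end{proof}

For a deterministic set $\mathcal A$ of blocks, let $Q_{\mathcal A}=(J+\sum_{b\in\mathcal A}V_b)^{-1}$ if this sum has norm at most $1/10$, and $Q_{\mathcal A}=T$ otherwise. Then $\|Q_{\mathcal A}\|\lesssim\Theta$ always, and $\|Q_{\mathcal A}-T\|\preceq t$. Resolvent identities between these operators hold on overwhelming events. All terms have polynomially bounded moments, so the complementary events contribute $O_\prec(N^{-A})$, and we use the identities without further comment.

\begin{Lemma}\label{l:loc}
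Let $\mathcal A,\mathcal B$ be deterministic sets of blocks, and let $\bar\xi=v+\sum_{b\in\mathcal B}x_b$ with deterministic $v$, $\|v\|\le2p^{1/2}$. For short intervals $I,I'$ in sample $s$,
\begin{align}
\ip{u_I}{Q_{\mathcal A}u_{I'}}&=\frac{|I\cap I'|}{N_s}\tr(\Sigma_sQ_{\mathcal A})+O_*(\ka\zeta+\ka^2p^2),\label{e:L1}\\
\ip{u_I}{Q_{\mathcal A}\bar\xi}&\preceq t.\label{e:L2}
\end{align}
In the trace in \eqref{e:L1}, $\mathcal A$ may be changed by a bounded number of blocks.
\end{Lemma}

\begin{proof}
Remove from $\mathcal A$ the boundedly many blocks on which $u_I$ and $u_{I'}$ depend. Let $Y$ be the resulting inverse, and $F$ the sum of the removed $V_b$. Then $Q_{\mathcal A}=Y-YFQ_{\mathcal A}$, so $\|Q_{\mathcal A}-Y\|_1\preceq\ka p$. Replacing $Q_{\mathcal A}$ by $Y$ changes the left side of \eqref{e:L1} by $O_*(\ka^2p^2)$. It changes the trace by $O_*(t^2)$, as does any change of boundedly many blocks. Since $t^2\lesssim\zeta$, \eqref{e:L1} follows from Lemma~\ref{l:basic}(ii), applied conditionally on $Y$.

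Splitting $\bar\xi$ into the blocks near $I$ and the rest, we get $\ip{u_I}{Y\bar\xi}\preceq\ka p+t$. Let $t^*$ be the maximum of $|\ip{u_I}{Q_{\mathcal A}\bar\xi}|$ over all short intervals. The operator $F$ is a bounded mixture of operators $u_{I'}\otimes u_{I'}$, minus its mean. Hence
\[
|\ip{u_I}{YFQ_{\mathcal A}\bar\xi}|\le O_*(\ka p)\,t^*+O_*(\ka^{1/2}t^2).
\]
Thus $t^*\le O_*(t)+O_*(\ka p)t^*$. The last coefficient is below $1/2$ on an overwhelming event, which proves \eqref{e:L2}.
\end{proof}

\subsection{The resolvent of the estimator}

Write
\[
G(z)=(\hat D-z)^{-1},\qquad G^0(z)=(D-z)^{-1},\qquad \hat f_s(z)=\tr(D_sG(z)).
\]

\begin{Proposition}\label{p:res}
For each admissible $z$, on an overwhelming event,
\begin{align}
\left|\ip{Z}{(G-G^0)Z}-\tr D(G-G^0)\right|&\le N^{-\vartheta/5}\vr\,(\sigma p+\Lambda_p),\label{e:iso}\\
\big|\tr\big((\hat D_s-D_s)G\big)+\ka_s\hat f_s^{\,2}\big|&\le N^{-\vartheta/5}\sigma p,\qquad s=1,2.\label{e:self}
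\end{align}
\end{Proposition}

\begin{proof}
We first leave out the operators $B_s$. Let $Q=(J+V)^{-1}$ and $f_s=\tr(\Sigma_sQ)$, so that $f_s\preceq p$. Let $\bar\xi=\xi+v$, with $v$ deterministic and $\|v\|\le2p^{1/2}$. For a given block $b$ and $k=1,2$, put
\[
F_k=\sum_{|c-b|\le k}V_c,\quad \eta_k=\sum_{|c-b|\le k}x_c,\quad Q_k=(J+V-F_k)^{-1},\quad \bar\xi_k=\bar\xi-\eta_k .
\]
The pair $(Q_k,\bar\xi_k)$ is independent of everything assigned to the blocks $c$ with $|c-b|<k$.

\medskip
\emph{Step 1: concentration.} Let $\Psi$ be a function of the innovations. Suppose that for each $b$ there is a variable, not depending on the innovations of block $b$, which differs from $\Psi$ by $O_*(d)$. Burkholder's inequality for the Doob martingale then gives $\Psi-E\Psi\preceq d\ka^{-1/2}$. The innovations of block $b$ affect only the blocks $c$ with $|c-b|\le1$.

For $\Psi=f_s$, replacing $Q$ by $Q_1$ gives $d=t^2$. For $\Psi=\tr(V^{(s)}Q)$, removing $F_1$ from both factors gives $d=\ka p$.

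For $\Psi=\ip{\xi_s}{(Q-T)\bar\xi}$, first replace $Q$ by $Q_2$. By \eqref{e:L2} and Lemma~\ref{l:basic}(iii), the change $\ip{\xi_s}{QF_2Q_2\bar\xi}$ is $O_*(t^2)$. Then remove $\eta_1$ from both vectors. Recall that $\|Q_2-T\|\preceq t$. Pairing $\eta_1$ with the blocks within distance two of $b$ gives $O_*(\ka pt)$. Pairing it with the rest gives $O_*(t^2)$, by independence and Lemma~\ref{l:basic}(i). So $d=t^2$.

By \eqref{e:s1} and \eqref{e:s2}, we conclude that $\ka f_s^2$ and $\tr(V^{(s)}Q)$ are within $O_*(\omega\sigma p)$ of their means, and $\ip{\xi_s}{(Q-T)\bar\xi}$ is within $O_*(\omega\vr\sigma p)$ of its mean.

\medskip
\emph{Step 2: the mean of the trace.} Let $b$ belong to sample $s$. Since $V_b$ is centered and independent of $Q_1$,
\[
E\tr(V_bQ)=-E\tr(V_bQ_1F_1Q).
\]
The terms on the right which contain some $ES_c$ are $O_*(\ka t^2)$. The remaining term is the integral of $\ip{u_I}{Q_1u_{I'}}\ip{u_{I'}}{Qu_I}$ over $I$ assigned to $b$ and $I'$ assigned to $b-1,b,b+1$. This range includes every $I'$ that meets $I$. By \eqref{e:L1}, the integrand equals
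\[
N_s^{-2}|I\cap I'|^2f_s^2+O_*\big(\ka p(\ka\zeta+\ka^2p^2)\big).
\]
Sum over $b$, and use \eqref{e:k2}, \eqref{e:s2} and Step 1. The result is
\begin{equation}\label{e:self0}
\tr(V^{(s)}Q)=-\ka_sf_s^2+O_*(\omega\sigma p).
\end{equation}

\emph{Step 3: the mean of the quadratic form.} For $b$ in sample $s$,
\begin{equation}\label{e:three}
\ip{x_b}{Q\bar\xi}=\ip{x_b}{Q_1\bar\xi_1}+\ip{x_b}{Q_1\eta_1}-\ip{x_b}{Q_1F_1Q\bar\xi}.
\end{equation}
We evaluate the three expectations up to $O_*(\ka\zeta t+\ka^2p^2t)$. The first is zero by independence.

In the second, write $Q_1=Q_2-Q_2(F_2-F_1)Q_1$. The intervals assigned to $b\pm2$ do not meet $I_b$. By \eqref{e:L1}, the part containing $F_2-F_1$ is therefore $O_*(\ka p(\ka\zeta+\ka^2p^2)+\ka t^2)$. Next,
\[
E\ip{x_b}{Q_2\eta_1}=E\tr(Q_2\Gamma_b),\qquad \Gamma_b=E[\eta_1\otimes x_b]=E[\xi_s\otimes x_b].
\]
Since $\|\Gamma_b\|\prec\ka\vr$, replacing $Q_2$ by $Q$ costs $O_*(\ka t^2)$. Moreover, $\|\sum_b\Gamma_b-\Sigma_s\|_1\prec p/N$. So the second expectations add up to $Ef_s$.

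In the third term of \eqref{e:three}, the operators $ES_c$ contribute $O_*(\ka^{1/2}t^2)$, and $\ka^{1/2}t\le\ka\zeta$. What remains is the integral of $\ip{x_b}{Q_1u_I}\ip{u_I}{Q\bar\xi}$ over $I$ assigned to $b-1,b,b+1$. Put $f_s'=\tr(\Sigma_sQ_2)$. By Lemma~\ref{l:loc},
\begin{align*}
\ip{x_b}{Q_1u_I}&=N_s^{-1}|I\cap I_b|\,f_s'+O_*(\ka\zeta+\ka^2p^2),\\
\ip{u_I}{Q\bar\xi}&=\ip{u_I}{Q_2\bar\xi_2}+\ip{u_I}{Q_2\eta_2}-\ip{u_I}{Q_2F_2Q\bar\xi}\\
&=\ip{u_I}{Q_2\bar\xi_2}+N_s^{-1}|I|\,f_s'+O_*(\ka\zeta+\ka pt).
\end{align*}
The two left sides are $O_*(\ka p)$ and $O_*(t)$. Also $E[f_s'\ip{u_I}{Q_2\bar\xi_2}]=0$, because $u_I$ is centered and independent of $(Q_2,\bar\xi_2)$. Hence the integrand has expectation
\[
N_s^{-2}|I\cap I_b|\,|I|\,Ef_s^2+O_*(\ka\zeta t+\ka^2p^2t).
\]
Summing over $b$ and using \eqref{e:k1}, we arrive at
\[
E\ip{\xi_s}{Q\bar\xi}=Ef_s-k_sEf_s^2+O_*(\zeta t+\ka p^2t).
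\]
Since $E\ip{\xi_s}{T\bar\xi}=\tr(\Sigma_sT)+O_*(p/N)$, Step 1 and \eqref{e:s1} give
\begin{equation}\label{e:iso0}
\ip{\xi_s}{(Q-T)\bar\xi}=\tr\Sigma_s(Q-T)-k_sf_s^2+O_*(\omega\vr\sigma p).
\end{equation}

\emph{Step 4: centering and bias.} Let $B=B_1+B_2$. By Lemma~\ref{l:basic}(iv),
\[
\|B\|\prec\vr/h+\ka p\preceq\omega^2,\qquad \|B_s\|_1\preceq\omega\sigma p .
\]
On an overwhelming event, Lemma~\ref{l:det} applies to $\hat Q=(J+V+B)^{-1}=R^{-1}GR^{-1}$, and we work on this event. Replacing $V^{(s)}$ by $V^{(s)}+B_s$ and $Q$ by $\hat Q$ changes the left side of \eqref{e:self0} by $O_*(\omega\sigma p)$. Furthermore,
\begin{equation}\label{e:ff}
\hat f_s-f_s=\tr\Sigma_s(\hat Q-Q)\preceq\omega\vr\sigma p\lesssim\omega p .
\end{equation}
As $\ka p^2\le\sigma p$, this proves \eqref{e:self} if $\gamma$ is small enough.

Now take $v=R\Delta$, so that $\bar\xi=RZ$. Write
\[
\ip{\bar\xi}{(Q-T)\bar\xi}=\ip{\xi}{(Q-T)(\xi+2v)}+\ip{v}{(Q-T)v}.
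\]
The last term is $O_*(t\Lambda_p)$. Applying \eqref{e:iso0} with $2v$ in place of $v$, we get
\begin{equation}\label{e:iso1}
\ip{\bar\xi}{(Q-T)\bar\xi}=\tr\Sigma(Q-T)-\sum_sk_sf_s^2+O_*\big(\omega\vr(\sigma p+\Lambda_p)\big).
\end{equation}
On the other hand, $\hat Q-Q=-QBQ+QBQB\hat Q$. Lemma~\ref{l:basic}(iv), \eqref{e:s1} and \eqref{e:s2} yield
\[
\ip{\bar\xi}{(\hat Q-Q)\bar\xi}=\sum_sk_s\ip{\xi_s}{Q\bar\xi}^2+O_*(\omega\vr\sigma p).
\]
By \eqref{e:iso0} and Lemma~\ref{l:basic}(i),(ii), $\ip{\xi_s}{Q\bar\xi}=f_s+O_*(\zeta+\ka p^2+\omega p)$. By \eqref{e:s2}, the last sum thus equals $\sum_sk_sf_s^2+O_*(\omega\sigma p)$. It cancels the corresponding sum in \eqref{e:iso1}. Together with \eqref{e:ff}, this proves \eqref{e:iso}.
\end{proof}

The next lemma shows that the eigenvalues of $\hat D$ do not accumulate near the cut. It exploits the fact that \eqref{e:self} is quadratic in $\hat f_s$, while the trace in it is linear in the resolvent.

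\begin{Lemma}\label{l:count}
Let $z=re^{\mathrm iy}$ be admissible, with $0<y\le y_1$. On an overwhelming event,
\[
y_0|\hat f_s(z)|\prec N^{-\gamma}(p^{1/2}+\ka p^2),\qquad s=1,2 .
\]
\end{Lemma}

\begin{proof}
Lemma~\ref{l:det} gives $y_0|\hat f_s(z)|\prec y_0\Theta p=y_1p$. This suffices if $\ka p\le N^{-2\gamma}p^{-1/2}$. Otherwise $\sigma\le2\ka p$.

The point $z'=e^{\mathrm iy_1}$ has the same weight $R$ as $z$. Let $\hat Q'=R^{-1}G(z')R^{-1}$ and $H=R(\hat D_s-D_s)R$. Then $\|\hat Q'\|\le10$, $\|H\|\le1$ and $\|H\|_1\prec p$. In particular $\hat f_s(z')\prec p$, so \eqref{e:self} gives $\tr(H\hat Q')\prec\sigma p$.

Split $R^2$ into its parts on the spectral subspaces $\{D\ge1/2\}$ and $\{D<1/2\}$. The first part has trace norm at most $2\tr\Sigma\prec p$. The second has operator norm at most $2$. Hence
\[
\tr H(\hat Q-\hat Q')=(z-z')\tr(H\hat QR^2\hat Q')\prec y_1\Theta p .
\]
Now \eqref{e:self} at $z$ yields $\ka|\hat f_s(z)|^2\prec y_1\Theta p$. Therefore
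\[
y_0^2|\hat f_s(z)|^2\prec y_0y_1^2p/\ka=N^{-2\gamma}\sigma^3p/\ka\le8N^{-2\gamma}\ka^2p^4 .\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[{\sc Proof of Theorem \ref{t:main}}]
Choose an even integer $n$ with $2y_0\le\pi/n\le4y_0$. For $r\in1+y_0\mathbb Z$ with $|r-1|\le y_1$, the points $z_k=re^{\mathrm i\pi(2k-1)/n}$, $1\le k\le n$, are admissible. There are polynomially many of them, so we may work on one overwhelming event on which the preceding estimates hold at all of them. Write $\ave$ for the average over $k$. Then $\ave\vr(z_k)\lesssim\log N$, and
\[
g(\la):=\ave\frac1{\la-z_k}=\frac{\la^{n-1}}{\la^n+r^n}.
\]
Call a term \emph{negligible} if it is $\prec N^{-\gamma/2}(p^{1/2}+\ka p^2+\Lambda_p)$, and write $\approx$ for equality up to such a term. It suffices to show that $U_p\approx U_p^0+\beta_p$. Then \eqref{e:main} holds with $\gamma_0=\gamma/3$.

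\medskip
\emph{Step 1: locating the cut.} By Lemma~\ref{l:basic} with $\bar y=y_1$,
\begin{equation}\label{e:order}
\pm(\hat D-D)\le(|D-1|+y_1)/10 .
\end{equation}
The minimax principle gives $\hat\la_p\ge1-y_1/10>0$ and $\hat\la_{p+1}\le1+y_1/10$. We can therefore choose $r$ in the grid, depending on the data, so that
\[
\hat\la_p\ge r-y_0,\qquad \hat\la_{p+1}\le r+y_0 .
\]
Relation \eqref{e:order} also shows that $\hat D\ge-1/5$, and that $\ip{D\hat\fg_j}{\hat\fg_j}\ge\hat\la_j/2$ whenever $\hat\la_j\ge1/2$.

\medskip
\emph{Step 2: smoothing the cut.} Let $\la\ge-1/5$. Let $e\in\{0,1\}$ equal $1$ if $\la>r+y_0$ and $0$ if $\la<r-y_0$; between these values it is arbitrary. With the convention $0/0=0$,
\begin{equation}\label{e:filter}
|e/\la-g(\la)|\lesssim\frac1{1+n^2(\la-r)^2}\lesssim y_0\operatorname{Im}\frac1{\la-z_1}.
\end{equation}
Indeed, the left side is $\lesssim(r/\la)^n$ above $r+y_0$, is $\lesssim|\la/r|^{n-1}$ below $r-y_0$, and is bounded in between.

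Apply \eqref{e:filter} to the eigenvalues of $\hat D$, with $e=1$ for the first $p$ of them. We obtain
\begin{align*}
|U_p-\ip{Z}{g(\hat D)Z}|&\lesssim y_0|\ip{Z}{G(z_1)Z}|,\\
|p-\tr\hat Dg(\hat D)|&\lesssim y_0|\tr DG(z_1)|+(N+M)(2/3)^n ,
\end{align*}
where the last term accounts for the nonzero eigenvalues below $1/2$. By Lemma~\ref{l:count}, $y_0\tr DG(z_1)$ is negligible.

For the weight $R$ with $\bar y=y_1$, and any deterministic $Y$ with $\|Y\|\lesssim y_1$, Lemma~\ref{l:basic}(i),(ii) gives
\begin{equation}\label{e:Y}
\ip{RZ}{YRZ}-\tr(\Sigma Y)\prec(py_1)^{1/2}+y_1\Lambda_p ,
\end{equation}
which is negligible. Take $Y=y_0R^{-1}G^0(z_1)R^{-1}$, for each $r$ in the grid, and use \eqref{e:iso}. It follows that $y_0\ip{Z}{G(z_1)Z}\approx y_0\tr DG(z_1)\approx0$. Thus
\begin{equation}\label{e:smooth}
U_p\approx\ip{Z}{g(\hat D)Z},\qquad p\approx\tr\hat Dg(\hat D).
\end{equation}

Let $g^0(\la)=\la^{-1}1\{\la>1\}$. By \eqref{e:filter}, $|g(\la)-g^0(\la)|(|\la-1|+y_1)\lesssim y_1$ for $\la\ge0$. So \eqref{e:Y} applies to $Y=R^{-1}(g-g^0)(D)R^{-1}$ and gives
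\[
\ip{Z}{g(D)Z}-U_p^0\approx\tr Dg(D)-p .
\]
Averaging \eqref{e:iso} over the $z_k$ gives
\[
\ip{Z}{(g(\hat D)-g(D))Z}\approx\tr D(g(\hat D)-g(D)).
\]
Add the last two relations, and use \eqref{e:smooth} and then \eqref{e:self}:
\begin{equation}\label{e:almost}
U_p-U_p^0\approx\tr Dg(\hat D)-p\approx\tr(D-\hat D)g(\hat D)\approx\sum_s\ka_s\ave\hat f_s(z_k)^2 .
\end{equation}

\emph{Step 3: evaluating the drift.} Let
\[
f_s^0(z)=\tr(D_sG^0(z))=\sum_jw_{s,j}\frac{\la_j}{\la_j-z}.
\]
At $z_k$ we have $\hat f_s-f_s^0=\tr\Sigma_s(\hat Q-T)\preceq p\|V+B\|\preceq\omega^2\vr p$. If $y$ is within $\pi/n$ of the argument of $z_k$, then $|z_k-e^{\mathrm iy}|\lesssim y_1$. Since $\|G^0(z_k)\|\preceq\vr$, the resolvent identity and \eqref{e:rank} give $f_s^0(z_k)-f_s^0(e^{\mathrm iy})\preceq y_1\vr p$. All three traces are $O_*(p)$, so
\[
\ka\,\big|\hat f_s(z_k)^2-f_s^0(e^{\mathrm iy})^2\big|\preceq\ka p^2\vr(\omega^2+y_1)\preceq\omega^2\vr\sigma p .
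\]
The average in \eqref{e:almost} can therefore be replaced by $(2\pi)^{-1}\int_{-\pi}^{\pi}f_s^0(e^{\mathrm iy})^2dy$. On the unit circle,
\[
\frac{\la_i}{\la_i-z}=\sum_{k\ge0}(z/\la_i)^k\quad(i\le p),\qquad \frac{\la_j}{\la_j-z}=-\sum_{k\ge1}(\la_j/z)^k\quad(j>p).
\]
The mean over the circle of a product of two such factors is $1$ if both indices are at most $p$, and $0$ if both exceed $p$. It is $-\la_j/(\la_i-\la_j)$ if $i\le p<j$. By \eqref{e:rank} we may integrate term by term, and we obtain \eqref{e:beta}.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{t:clt}}]
Use the same approximation and the same blocks, with $R$ replaced by the map $x\mapsto(\la_j^{-1/2}\ip{x}{\fg_j})_{j\le p}$. Then, up to $O_\prec(N^{-A})$, we have $U_p^0=\|\xi\|^2$, where $\xi=\sum_bx_b$ is a sum of $O(1/\ka)$ centered 1--dependent vectors in $\mathbb R^p$. They satisfy $\ip{x_b}{v}\prec\ka^{1/2}\|v\|$ and $\|x_b\|^2\prec\ka p$. The covariance matrix of $\xi$ differs from the identity by $O_\prec(1/N)$ in operator norm.

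Let $\xi^G$ be an independent Gaussian vector with the same covariance. Let $\psi$ have three bounded derivatives, and put
\[
\Psi(x)=\psi\big(p^{-1/2}(\|x\|^2-p)\big),\qquad \xi(u)=u^{1/2}\xi+(1-u)^{1/2}\xi^G .
\]
By Gaussian integration by parts,
\[
2\frac d{du}E\Psi(\xi(u))=\sum_bE\left\{u^{-1/2}\Psi'(\xi(u))[x_b]-\Psi''(\xi(u))[\tilde x_b,\tilde\eta_1]\right\},
\]
where $(\tilde x_b,\tilde\eta_1)$ is an independent copy of $(x_b,\eta_1)$. Expand the first term about $\xi(u)-u^{1/2}\eta_1$, which is independent of $x_b$. Then move both second derivatives to $\xi(u)-u^{1/2}\eta_2$, which is independent of $(x_b,\eta_1)$. The terms of first and second order cancel in expectation.

What remains are terms $\Psi'''(x)[e_1,e_2,e_3]$. Here each $e_k$ is a sum of boundedly many blocks or of their copies, and $x$ is a vector independent of them plus a bounded combination of nearby blocks. Thus $\ip{x}{e_k}\prec(\ka p)^{1/2}$ and $\ip{e_k}{e_l}\prec\ka p$, and each such term is
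\[
\prec p^{-3/2}(\ka p)^{3/2}+p^{-1}(\ka p)^{3/2}.
\]
Summing over $b$, we get $E\Psi(\xi)-E\Psi(\xi^G)\prec(\ka p)^{1/2}\le N^{-\vartheta/2}$.

Finally, $\|\xi^G\|^2$ is a $\chi^2(p)$ variable up to a factor $1+O_\prec(1/N)$. The distribution functions of $p^{-1/2}(\chi^2(p)-p)$, $p\ge1$, are uniformly equicontinuous. Approximating indicators of half--lines by functions $\psi$ completes the proof.
\end{proof}

\section{Proofs of the results of Section \ref{s:te}}\label{s:p-te}

We use the expansion $\chi^2_{p,\alpha}=p+(z_\alpha+o(1))(2p)^{1/2}$ as $p\to\infty$, and the following consequence of \eqref{e:gap}:
\begin{equation}\label{e:dom}
\frac{\la_j}{\la_i-\la_j}\le L\,\frac{\la_j}{\la_p}\,\frac j{j-i},\qquad i\le p<j .
\end{equation}

\begin{proof}[{\sc Proof of Theorem \ref{t:valid}}]
The sum of \eqref{e:dom} over $i\le p<j\le2p$ is $O(p^2)$. By \eqref{e:spec}, so is the sum over $i\le p$, $j>2p$. Thus $\beta_p=O(\ka p^2)$. In (a) we have $\ka p^2=o(p^{1/2})$, so the claim follows from Theorems~\ref{t:main} and~\ref{t:clt}.

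For (b), note that $w_{s,j}\ge0$ and $w_{1,j}+w_{2,j}=1$. Hence $\beta_p\le\max(\ka_1,\ka_2)p^2$. The excess $c-1$ absorbs the term $N^{-\gamma_0}\ka p^2$ in \eqref{e:main}.

For (c), let $d=(\la_j^{-1/2}\ip{\Delta}{\fg_j})_{j\le p}$. In the notation of the proof of Theorem~\ref{t:clt}, $U_p^0=\|\xi\|^2+2\ip{\xi}{d}+\|d\|^2+o_P(1)$. Since $\|d\|^2\le\Lambda_p=O(p^{1/2})$, the middle term is $O_P(p^{1/4})$. Apply Theorems~\ref{t:main} and~\ref{t:clt} again.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{t:cot}}]
Let $S_p=\sum_{i\le p<j}\la_j/(\la_i-\la_j)$. If $a=\infty$, then $S_p=O(1)$.

For finite $a$, write $p^{-2}S_p$ as an integral over $0<x<1<y$, with $i=\lceil px\rceil$ and $j=\lceil py\rceil$. The integrand tends to $((y/x)^a-1)^{-1}$. Since $j-i\ge p(y-x)/2$, \eqref{e:dom} and Potter's bound dominate it by a multiple of $y^{1-a'}/(y-x)$, where $1<a'<a$. This function is integrable. Dominated convergence and the substitution $y=xu$ give
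\[
\frac{2S_p}{p^2}\to\int_1^\infty\frac{1-u^{-2}}{u^a-1}\,du=\sum_{k\ge1}\Big(\frac1{ak-1}-\frac1{ak+1}\Big)=1-\frac\pi a\cot\frac\pi a .
\]
By \eqref{e:beta2}, $\beta_p=(c(a)+o(1))p^2/\nu$ in all cases. Parts (a) and (b) now follow from Theorems~\ref{t:main} and~\ref{t:clt}, because $c(a)$ has the sign of $a-2$.

In (c), $\la_j=(\pi n_j)^{-2}$, with $n_j=j$ for the bridge and $n_j=j-1/2$ for Brownian motion. A telescoping sum shows that $\sum_{j\ne i}n_i^2/(n_j^2-n_i^2)$ equals $3/4$ and $1/4$, respectively. Sum this over $i\le p$. Each unordered pair of indices not exceeding $p$ contributes $-1$. Hence $S_p=p^2/2\pm p/4$, and
\[
\beta_p=\mp\frac p{2\nu}\to0 .
\]
In the stated range the right side of \eqref{e:main} is $o(p^{1/2})$, which proves (c).
\end{proof}

\end{document}
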